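\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\bcqca}{\text{\tt BagCQC-A}}
\newcommand{\iip}{\text{\tt IIP}}
\newcommand{\miip}{\text{\tt Max-IIP}}
\newcommand{\amiip}{\text{\tt Aligned-Max-IIP}}
\renewcommand{\hom}{\text{\sf hom}}
\newcommand{\vars}{\text{\sf vars}}
\newcommand{\calD}{\mathcal D}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\mv}[1]{\mathbf{#1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{pbm}[thm]{Problem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Bag Containment in Acyclic Queries and Max-Information Inequalities:\\
A Short Proof of Their Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under bag-set semantics, containment of conjunctive queries is a comparison of
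two homomorphism counts over all databases. Abo Khamis, Kolaitis, Ngo, and Suciu
proved that, when the containing query is acyclic, this problem is many-one
equivalent to the validity problem for max-information inequalities. We give a
short, self-contained proof of their theorem, with exponential-time reductions
in both directions as in the original. One explicit probability distribution
yields both halves of the entropy criterion for containment, and the only limit
theorem needed is the weak law of large numbers. A star-shaped query then
encodes an arbitrary maximum directly. The proof does not use group-characterizable
entropies, convexity of the closed entropic region, a reduction of maxima to
single inequalities, or a simulation of Turing machines.
\end{abstract}

\section{Introduction}

A query $Q_1$ is contained in a query $Q_2$ if, whatever the database, $Q_2$
returns everything that $Q_1$ returns. For conjunctive queries under set
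semantics, Chandra and Merlin~\cite{CM} showed that this amounts to the
existence of a homomorphism from $Q_2$ to $Q_1$. Chaudhuri and Vardi~\cite{CV}
asked what happens under bag semantics, where answers are counted with their
multiplicities. For Boolean queries on set databases, the question is whether
$Q_2$ always has at least as many homomorphisms into the database as $Q_1$ has.

Kopparty and Rossman~\cite{KR} brought entropy to bear on this question in the
case of graphs. Abo Khamis, Kolaitis, Ngo, and Suciu~\cite{AKNS} then showed that
entropy captures it exactly when $Q_2$ is acyclic. Their main theorem says that
this case of containment, called $\bcqca$, is many-one equivalent to $\miip$, the
problem of deciding whether a maximum of integer linear combinations of joint
entropies is always non-negative. Their reduction from $\bcqca$ builds
counterexample databases from the group-characterizable entropies of Chan and
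Yeung~\cite{CY}. Their reduction from $\miip$ puts the inequality in a chain form,
conditions it on a new variable, transfers it to several copies of the
variables, and encodes the result by a path of atoms with selector variables.

Three preprints of December 2026 offer other routes to the theorem.
Comer~\cite{Comer} strengthens it to a polynomial-time equivalence. In one
direction that proof starts from the criterion of~\cite{AKNS}. In the other, it
first reduces $\miip$ to the problem $\iip$ for a single linear inequality, by a
construction modeled on perfect secrecy. Chen~\cite{Chen} and Konstantinidis, Li,
and Mogavero~\cite{KLM} prove, by simulating Turing machines, that $\iip$ and bag
containment of acyclic queries are both co-r.e.-complete. As $\miip$ and $\bcqca$
are co-r.e., this also implies the equivalence. Both of these papers translate a
\emph{single} linear inequality into a containment by means of a simple
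star-shaped query. On each of these newer routes, the passage from one linear
expression to a maximum rests on a substantial separate theorem.

In this paper we prove the equivalence directly, from two short lemmas. There
are two simplifications. The first concerns the entropy criterion for
containment. Its sufficiency is proved in~\cite{KR,AKNS} by gluing marginals into
a distribution on the homomorphisms of $Q_2$. We observe that the same
distribution proves necessity: on a database made of typical sequences, it gives
every homomorphism a large probability, so there can be only few homomorphisms.
Groups, uniform relations, and degree bounds are then unnecessary.

The second simplification is that a maximum is hardly more difficult to encode
than one linear expression. Adding and subtracting terms, and padding with the
entropy of one fresh variable, gives all expressions in the maximum the same
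positive terms and the same number of negative terms. A star then suffices,
because the image of its central atom chooses all the negative terms at once.
Section~\ref{sec:discussion} compares the proofs in more detail and lists the
ingredients taken from earlier work.

\section{Definitions}

We recall the two problems from~\cite{AKNS}. We write $[k]=\{1,\ldots,k\}$ and
take logarithms to base $2$.

\subsection{Query Containment Under Bag Semantics}

\paragraph{Queries and homomorphisms}
An \emph{atom} is an expression $R(x_1,\ldots,x_a)$, where $R$ is a relation
symbol of arity $a$ and the $x_i$ are variables, not necessarily distinct. A
(Boolean conjunctive) \emph{query} $Q$ is a finite non-empty set of atoms, written
as a conjunction, and $\vars(Q)$ is the set of variables occurring in it. A
\emph{database} $\calD$ is a finite set of facts $R(c_1,\ldots,c_a)$ with entries
in a finite domain $D$. A function $f$ on variables acts on an atom $\alpha$ entry
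by entry, and we denote the result by $f(\alpha)$. The set $\hom(Q,\calD)$ consists of
the functions $f:\vars(Q)\to D$ such that $f(\alpha)\in\calD$ for all $\alpha\in Q$.
The set $\hom(Q_2,Q_1)$ of homomorphisms between two queries is defined likewise.

\paragraph{Containment}
We write $Q_1\preceq Q_2$ if $|\hom(Q_1,\calD)|\le|\hom(Q_2,\calD)|$ for every
database $\calD$. This is containment under \emph{bag-set semantics}.

\paragraph{Acyclicity}
Given an ordering $\alpha_1,\ldots,\alpha_m$ of the atoms of a query, put
\begin{equation}\label{eq:YZ}
  Y_t\defeq\vars(\alpha_t),\qquad Z_t\defeq Y_t\cap(Y_1\cup\cdots\cup Y_{t-1}).
\end{equation}

\begin{defn}
The ordering is a \emph{running order} if for each $t>1$ there is an $s<t$ with
$Z_t\subseteq Y_s$. A query is \emph{acyclic} if it has a running order.
\end{defn}

This is a standard form of $\alpha$-acyclicity~\cite{BFMY}, and it agrees with the
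definition in~\cite{AKNS}.\footnote{That definition asks for a forest whose nodes
are labeled by variable sets of atoms, such that the variables of each atom lie in
some label and the nodes containing any given variable are connected. From a
running order, obtain the forest by joining each $t>1$ to its $s$. Conversely, root
the forest, list parents before children, and replace each node by an atom with
that label. By connectedness, whatever a node shares with earlier nodes lies in its
parent. Now append all atoms, each of which lies within an earlier label, and keep
only the first occurrence of each atom.}

\begin{pbm}[$\bcqca$]
Given a query $Q_1$ and an acyclic query $Q_2$, over a vocabulary that is part of
the input, decide whether $Q_1\preceq Q_2$.
\end{pbm}

\paragraph{Head variables}
As noted in~\cite{AKNS}, nothing is lost by considering only Boolean queries. If
the queries have heads, containment compares the counts separately for each value
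of the head. Take fresh unary symbols $C_1,C_2,\ldots$, add to each query the atom
$C_i(x)$ for its $i$-th head variable $x$, and drop the head. This preserves
acyclicity. Each new count is the sum of the old counts over the head values in
$C_1\times C_2\times\cdots$. Hence the old containment implies the new one, and
singleton relations $C_i$ give the converse.

\subsection{Information Inequality Problems}

The entropy of a finite-valued random variable $\xi$ with mass function $p$ is
$H(\xi)=\mathbb E[-\log p(\xi)]$. It is non-negative, and it is at most the logarithm
of the number of possible values of $\xi$.

We regard a family of random variables indexed by a finite set $V$ as a random
function $f$ from $V$ to a finite set. Its \emph{entropy function} is
$h(X)\defeq H(f|_X)$ for $X\subseteq V$; in particular $h(\emptyset)=0$. A function
$h$ that arises in this way is \emph{entropic} on $V$. A \emph{max-information
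inequality} has the form
\begin{equation}\label{eq:mii}
  0\le\max_{\ell\in[k]}E_\ell(h),
  \qquad\text{where}\quad E_\ell(h)=\sum_{X\subseteq V}c_{\ell,X}\,h(X)
  \quad\text{and}\quad k\ge1 .
\end{equation}
It is \emph{valid} if every entropic $h$ on $V$ satisfies it.

\begin{pbm}[$\miip$]
Given $V$ and integer coefficients $c_{\ell,X}$, decide whether~\eqref{eq:mii} is
valid.
\end{pbm}

\section{Main Results}

We write $A\le_m B$ if a computable map sends each instance of $A$ to an instance of
$B$ with the same answer, and $A\equiv_m B$ if such maps exist in both directions.
Our goal is the following theorem.

\begin{thm}[{\cite[Theorem 3.2]{AKNS}}]\label{th:main}
$\miip\equiv_m\bcqca$. Both reductions can be computed in exponential time.
\end{thm}

Both reductions come from one criterion. Let $Q_2$ be acyclic, fix a running order
$\alpha_1,\ldots,\alpha_m$ of it, and let $Y_t,Z_t$ be as in~\eqref{eq:YZ}. For
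$\varphi\in\hom(Q_2,Q_1)$, define a linear expression over $\vars(Q_1)$ by
\begin{equation}\label{eq:Ephi}
  E_\varphi(h)\defeq\sum_{t=1}^m\Bigl(h(\varphi(Y_t))-h(\varphi(Z_t))\Bigr).
\end{equation}

\begin{thm}\label{th:criterion}
Let $Q_1$ be a query with variable set $V$, let $Q_2$ be an acyclic query with a fixed
running order, and let $q\ge1$ be an integer. The following are equivalent, where
$\max\emptyset=-\infty$.
\begin{itemize}
\item[(a)] $|\hom(Q_1,\calD)|^q\le|\hom(Q_2,\calD)|$ for every database $\calD$.
\item[(b)] $q\cdot h(V)\le\max_{\varphi\in\hom(Q_2,Q_1)}E_\varphi(h)$ for every
  entropic $h$ on $V$.
\end{itemize}
\end{thm}

For $q=1$ this is the criterion of~\cite[Section 4]{AKNS}, stated for one fixed
decomposition as in~\cite[Lemma 4.2]{Comer}. Allowing an exponent, as
in~\cite{KR}, adds nothing to the proof and spares us any later argument about
entropies of copied variables. Section~\ref{sec:forward} proves
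Theorem~\ref{th:criterion} and deduces $\bcqca\le_m\miip$.
Section~\ref{sec:backward} gives the opposite reduction.

\section{Reducing $\bcqca$ to $\miip$}\label{sec:forward}

We keep the notation of Theorem~\ref{th:criterion} and put $Y\defeq\vars(Q_2)$. A
distribution with entropy $H$ has at least $2^H$ points in its support, and any
distribution has at most $1/\delta$ points of mass $\delta$ or more. The two halves of
the theorem follow by applying these two facts to the distribution in the next lemma.

\begin{lmm}\label{lem:glue}
Let $f$ be a random function from $V$ to a finite set $D$, with entropy function $h$,
and let $\varphi\in\hom(Q_2,Q_1)$. For $g:Y\to D$ and $Z\subseteq Y$, put
\[
  \pi_Z(g)\defeq\Pr[\,f\circ\varphi\text{ agrees with }g\text{ on }Z\,].
\]
Let $J_\varphi$ be the set of all $g$ such that $\pi_{Y_t}(g)>0$ for every $t\in[m]$. Then
\begin{equation}\label{eq:mu}
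  \mu_\varphi(g)\defeq\prod_{t=1}^m\frac{\pi_{Y_t}(g)}{\pi_{Z_t}(g)}
\end{equation}
is a probability distribution on $J_\varphi$, and its entropy is $E_\varphi(h)$.
\end{lmm}

\begin{proof}
Let $F=f\circ\varphi$. We build a random function $G:Y\to D$ in $m$ rounds. At the
start of round $t$, the part of $Y_t$ on which $G$ is defined is $Z_t$. If the value
there is $z$, use fresh randomness to draw $G|_{Y_t}$ from the conditional
distribution of $F|_{Y_t}$ given $F|_{Z_t}=z$.

By induction on $t$, this is well defined and $G|_{Y_t}$ is distributed as $F|_{Y_t}$.
Indeed, $Z_t$ is empty or lies in an earlier $Y_s$, so $G|_{Z_t}$ is distributed as
$F|_{Z_t}$. Hence we never condition on a null event, and round $t$ produces the
stated distribution.

It follows that $G$ takes values in $J_\varphi$. Multiplying the conditional
probabilities of the $m$ rounds gives $\Pr[G=g]=\mu_\varphi(g)$ for $g\in J_\varphi$.
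Finally, for $Z\subseteq Y_t$ we have
$\mathbb E[-\log\pi_Z(G)]=H(F|_Z)=h(\varphi(Z))$, the last equality because $F|_Z$ and
$f|_{\varphi(Z)}$ determine each other. Therefore
$H(G)=\mathbb E[-\log\mu_\varphi(G)]=E_\varphi(h)$.
\end{proof}

\subsection{A Sufficient Condition}\label{sec:sufficient}

\begin{proof}[Proof of Theorem~\ref{th:criterion}, (b)$\Rightarrow$(a)]
Let $\calD$ be a database; we may assume $\hom(Q_1,\calD)\neq\emptyset$. Let $f$ be a
uniformly random element of $\hom(Q_1,\calD)$, and let $h$ be its entropy function.
By (b), some $\varphi\in\hom(Q_2,Q_1)$ satisfies $q\cdot h(V)\le E_\varphi(h)$. Every
value of $f\circ\varphi$ is a homomorphism from $Q_2$ to $\calD$, and each
$g\in J_\varphi$ agrees on each atom $\alpha_t$ with one of these values. So
$J_\varphi\subseteq\hom(Q_2,\calD)$, and Lemma~\ref{lem:glue} gives
\[
  q\log|\hom(Q_1,\calD)|=q\cdot h(V)\le E_\varphi(h)\le\log|J_\varphi|
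  \le\log|\hom(Q_2,\calD)|.\qedhere
\]
\end{proof}

\subsection{A Necessary Condition}\label{sec:necessary}

\begin{proof}[Proof of Theorem~\ref{th:criterion}, (a)$\Rightarrow$(b)]
Let $h$ be entropic on $V$ and fix $\varepsilon>0$. Take independent copies
$f_1,\ldots,f_N$ of a random function with entropy function $h$, and define
\[
  f(x)\defeq(x,f_1(x),\ldots,f_N(x))\qquad(x\in V).
\]
We call the first component of such a tuple its \emph{tag}. For a possible value $a$
of $f$ and for $X\subseteq V$, let $p_X(a)\defeq\Pr[f|_X=a|_X]$. Let $P$ be the set of
\emph{typical} values, namely those $a$ for which
\begin{equation}\label{eq:typical}
  2^{-N(h(X)+\varepsilon)}\le p_X(a)\le2^{-N(h(X)-\varepsilon)}
  \qquad\text{for all }X\subseteq V.
\end{equation}
For each of the finitely many $X$, the random variable $-\log p_X(f)$ is a sum of $N$
i.i.d.\ finite-valued terms with mean $h(X)$. By the weak law of large numbers,
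$\Pr[f\in P]\ge1/2$ for all large $N$. The upper bound in~\eqref{eq:typical} for $X=V$
then gives $|P|\ge2^{N(h(V)-\varepsilon)-1}$. Consider the database
\[
  \calD\defeq\{a(\beta)\mid a\in P,\ \beta\in Q_1\}.
\]
By construction, $P\subseteq\hom(Q_1,\calD)$.

Now let $g\in\hom(Q_2,\calD)$, and for $y\in Y$ let $\varphi(y)$ be the tag of $g(y)$.
For each $t$ we have $g(\alpha_t)=a_t(\beta_t)$ for some $a_t\in P$ and $\beta_t\in Q_1$.
Reading off the tags gives $\varphi(\alpha_t)=\beta_t$. Thus $\varphi\in\hom(Q_2,Q_1)$,
and $g$ agrees with $a_t\circ\varphi$ on $Y_t$. In the notation of Lemma~\ref{lem:glue},
applied to $f$ and $\varphi$, it follows that
\[
  \pi_Z(g)=p_{\varphi(Z)}(a_t)\qquad\text{for all }Z\subseteq Y_t .
\]
Hence $g\in J_\varphi$. Using the lower bound of~\eqref{eq:typical} for the numerators
in~\eqref{eq:mu} and the upper bound for the denominators, we get
\[
  \mu_\varphi(g)\ge2^{-N(E_\varphi(h)+2m\varepsilon)} .
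\]
Since $\mu_\varphi$ has total mass $1$, each $\varphi$ arises from at most
$2^{N(E_\varphi(h)+2m\varepsilon)}$ homomorphisms $g$. By (a),
\[
  2^{qN(h(V)-\varepsilon)-q}\le|\hom(Q_1,\calD)|^q\le|\hom(Q_2,\calD)|
  \le\sum_{\varphi\in\hom(Q_2,Q_1)}2^{N(E_\varphi(h)+2m\varepsilon)} .
\]
In particular the sum is not empty, and its number of terms does not depend on $N$.
Taking logarithms, dividing by $N$, and letting $N\to\infty$ yields
$q(h(V)-\varepsilon)\le\max_\varphi E_\varphi(h)+2m\varepsilon$. As $\varepsilon$ was
arbitrary, (b) follows.
\end{proof}

The case $q=1$ gives $\bcqca\le_m\miip$. On input $Q_1,Q_2$, find a running order of
$Q_2$ and list $\hom(Q_2,Q_1)$. Exhaustive search does both in exponential time. If the
list is non-empty, output the inequality $0\le\max_\varphi\,(E_\varphi(h)-h(V))$.
Otherwise (b) fails, and we output the invalid one-variable inequality $0\le-h(\{x\})$.

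\section{Reducing $\miip$ to $\bcqca$}\label{sec:backward}

We first make the expressions $E_\ell$ differ only in the choice of their negative
terms. We then let a single atom make that choice.

\subsection{$\miip\le_m\amiip$}

Call a max-information inequality over a non-empty variable set $W$ \emph{aligned} if it
is given in the form
\begin{equation}\label{eq:aligned}
  0\le\max_{\ell\in[k]}\Bigl(\sum_{i=1}^r h(A_i)-\sum_{j=1}^d h(B_{\ell j})\Bigr),
\end{equation}
where $r,d\ge0$ and the sets $A_i,B_{\ell j}\subseteq W$ are non-empty, with repetitions
allowed. Neither the sets $A_i$ nor the number $d$ depend on $\ell$. Let $\amiip$ be the
validity problem for such inequalities.

\begin{lmm}\label{lem:align}
From~\eqref{eq:mii} one can compute an aligned inequality that is valid if and only
if~\eqref{eq:mii} is valid. The time needed is polynomial in $k$, $|V|$, and
$\sum_{\ell,X}|c_{\ell,X}|$.
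\end{lmm}

\begin{proof}
By a \emph{plain sum} we mean a sum of terms $h(X)$ with $X\neq\emptyset$, repetitions
allowed. Discard the terms $h(\emptyset)$ and write $E_\ell=E_\ell^+-E_\ell^-$ as a
difference of plain sums. Put $E^+\defeq\sum_\ell E_\ell^+$. Then
$E^+-E_\ell=E_\ell^-+\sum_{\ell'\ne\ell}E_{\ell'}^+$ is a plain sum. Let $d_\ell$ be its
number of terms, and let $d\defeq\max_\ell d_\ell$. Take a fresh variable $u$, let
$W\defeq V\cup\{u\}$, and define
\[
  E'_\ell\defeq E_\ell+d_\ell\,h(u)
  =\bigl[E^++d\,h(u)\bigr]-\bigl[(E^+-E_\ell)+(d-d_\ell)\,h(u)\bigr].
\]
Both brackets are plain sums. The first does not depend on $\ell$, and the second has
exactly $d$ terms. So $0\le\max_\ell E'_\ell$ is aligned, with
$r,d\le2\sum_{\ell,X}|c_{\ell,X}|$.

If~\eqref{eq:mii} is valid, then so is the new inequality, because $h(u)\ge0$.
Conversely, any entropic function on $V$ extends to one on $W$ by making $u$ constant,
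and then $E'_\ell=E_\ell$ for all $\ell$.
\end{proof}

\subsection{$\amiip\le_m\bcqca$}

Consider the aligned inequality~\eqref{eq:aligned}, and let $n=|W|$. For each non-empty
$X\subseteq W$, let $\tup X$ be the $n$-tuple that lists the elements of $X$ in a fixed
order and then repeats the last one as often as needed. Let
$\mv y_0,\ldots,\mv y_d$, $\mv z_1,\ldots,\mv z_d$, $\mv w_1,\ldots,\mv w_r$ be $n$-tuples
of fresh variables, all distinct. With relation symbols $R$, $S$, $T_i$ of arities
$(d+1)n$, $2n$, $n$, define
\begin{align*}
  Q_2&\defeq R(\mv y_0,\mv y_1,\ldots,\mv y_d)
     \ \wedge\ \bigwedge_{j\in[d]}S(\mv y_j,\mv z_j)
     \ \wedge\ \bigwedge_{i\in[r]}T_i(\mv w_i),\\
  Q_0&\defeq\bigwedge_{\ell\in[k]}R(\tup W,\tup{B_{\ell1}},\ldots,\tup{B_{\ell d}})
     \ \wedge\bigwedge_{\ell\in[k],\,j\in[d]}S(\tup{B_{\ell j}},\tup W)
     \ \wedge\ \bigwedge_{i\in[r]}T_i(\tup{A_i}).
\end{align*}
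Let $Q_1$ be the conjunction of $d+1$ copies of $Q_0$ on disjoint sets of variables, so
that $|\hom(Q_1,\calD)|=|\hom(Q_0,\calD)|^{d+1}$ for every $\calD$. We claim that $Q_2$ is
acyclic, and that $Q_1\preceq Q_2$ if and only if~\eqref{eq:aligned} is valid.

The atoms of $Q_2$ are displayed in a running order. Indeed, the $j$-th $S$-atom meets the
earlier atoms exactly in $\mv y_j$, which lies in the $R$-atom, and the $T_i$-atoms meet no
other atom. So $Q_2$ is acyclic.

Next we list $\hom(Q_2,Q_0)$. A homomorphism sends the $R$-atom of $Q_2$ to the $\ell$-th
$R$-atom of $Q_0$ for some $\ell$, and this fixes the images of $\mv y_0,\ldots,\mv y_d$.
No choice remains, because every $S$-atom of $Q_0$ ends in $\tup W$ and $Q_0$ has only one
$T_i$-atom for each $i$. Hence every homomorphism is one of the maps
\[
  \varphi_\ell:\qquad \mv y_0\mapsto\tup W,\qquad \mv y_j\mapsto\tup{B_{\ell j}},\qquad
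  \mv z_j\mapsto\tup W,\qquad \mv w_i\mapsto\tup{A_i}\qquad(j\in[d],\ i\in[r]).
\]
Conversely, each $\varphi_\ell$ is a homomorphism by the definition of $Q_0$.
Formula~\eqref{eq:Ephi} gives
\begin{align*}
  E_{\varphi_\ell}(h)
  &=h(W)+\sum_{j=1}^d\bigl(h(W)-h(B_{\ell j})\bigr)+\sum_{i=1}^r h(A_i)\\
  &=(d+1)\,h(W)+\sum_{i=1}^r h(A_i)-\sum_{j=1}^d h(B_{\ell j}).
\end{align*}

Apply Theorem~\ref{th:criterion} to the queries $Q_0,Q_2$ with $q=d+1$. Condition (a) says
that $Q_1\preceq Q_2$. After canceling $(d+1)\,h(W)$, condition (b) says
that~\eqref{eq:aligned} is valid. This proves the claim.

The queries can be written down in time polynomial in $k,n,r,d$. Together with
Lemma~\ref{lem:align}, this gives $\miip\le_m\bcqca$, in exponential time for binary
coefficients and in polynomial time for unary ones. Theorem~\ref{th:main} is proved.\qed

\begin{ex}
Consider the inequality $0\le\max\bigl(h(x)-h(y),\ 2h(y)-h(xy)\bigr)$. Here
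$E^+=h(x)+2h(y)$, so $E^+-E_1=3h(y)$ and $E^+-E_2=h(x)+h(xy)$, and $d=3$. The aligned
inequality has the positive sets $x,y,y,u,u,u$. Its negative sets are $y,y,y$ for $\ell=1$
and $x,xy,u$ for $\ell=2$. Writing triples as words, we obtain
\begin{align*}
  Q_0={}&R(xyu,\,yyy,\,yyy,\,yyy)\wedge R(xyu,\,xxx,\,xyy,\,uuu)\\
  &\wedge S(yyy,\,xyu)\wedge S(xxx,\,xyu)\wedge S(xyy,\,xyu)\wedge S(uuu,\,xyu)\\
  &\wedge T_1(xxx)\wedge T_2(yyy)\wedge T_3(yyy)\wedge T_4(uuu)\wedge T_5(uuu)\wedge T_6(uuu).
\end{align*}
The query $Q_1$ consists of four copies of $Q_0$, and $Q_2$ is a star with three arms
together with six isolated atoms. There are two homomorphisms $\varphi$ from $Q_2$ to $Q_0$.
For them, $E_\varphi(h)-4h(xyu)$ equals $h(x)-h(y)+3h(u)$ and $2h(y)-h(xy)+2h(u)$,
respectively.
\end{ex}

\section{Conclusion and Discussion}\label{sec:discussion}

We have derived $\miip\equiv_m\bcqca$ from one product formula, the weak law of large
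numbers, and one star-shaped query. We close by relating these steps to earlier work.

\medskip
{\bf Borrowed ingredients.} Formula~\eqref{eq:mu} is the classical junction-tree
factorization (see~\cite{WJ}). Its use in Section~\ref{sec:sufficient} is the argument of
Kopparty and Rossman~\cite{KR}, extended to arbitrary vocabularies in~\cite{AKNS}. The set
$P$ is the usual set of jointly typical sequences~\cite{CT}, and passing from entropies to
cardinalities through long sequences is a familiar method~\cite{CY,BB}. From~\cite{AKNS} we
take the expression~\eqref{eq:Ephi}, the database of tagged projections, and the grouping
of homomorphisms by their tags. The plan of Section~\ref{sec:backward} also comes from
there: turn $-h(B)$ into $h(W)-h(B)$, compensate with disjoint copies of a query, and give
that query a family of atoms for each $\ell$, padded by repeated variables. For $k=1$, a
star with one arm per negative term and a detached component per positive term appears
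in~\cite[Section 5]{Chen} and~\cite[Section 2]{KLM}. What we add is the use of $\mu_\varphi$
for the upper bound, the alignment of Lemma~\ref{lem:align}, and the central atom that
selects $\ell$.

\medskip
{\bf Discussion of Abo Khamis, Kolaitis, Ngo, and Suciu~\cite{AKNS}.} Their proof of
necessity invokes the Chan--Yeung theorem to obtain a relation all of whose marginals are
uniform, relates its degrees to conditional entropies, and bounds a join by a second
induction over the decomposition. In Section~\ref{sec:necessary}, the law of large numbers
and the identity $\sum_g\mu_\varphi(g)=1$ replace these steps. In their reduction from
$\miip$, the positive terms also depend on $\ell$, so they must be connected to the atoms
that choose $\ell$. This is arranged by conditioning every term on a new variable, which
requires the fact that conditional entropy functions are limits of entropic ones, and by
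passing selector variables along a chain. Once the positive terms are common to all $\ell$,
they can stay disconnected, and none of this is needed. Finally, the exponent $q$ in
Theorem~\ref{th:criterion} replaces their lemma on adorned copies of the variables.

\medskip
{\bf The role of the fresh variable.} Let all variables equal the same fair bit. Then
$E_\varphi(h)$ counts the indices $t$ with $Z_t=\emptyset\ne Y_t$, whatever $\varphi$ is. So
all expressions that come from one pair of queries have the same sum of coefficients over
the non-empty sets. A general maximum lacks this property, and the only purpose of $u$ in
Lemma~\ref{lem:align} is to supply it.

\medskip
{\bf Stronger results.} The longer arguments of~\cite{Comer,Chen,KLM} prove more than
Theorem~\ref{th:main}. We do not recover the polynomial-time equivalence with binary
coefficients or the reduction from $\miip$ to $\iip$ in~\cite{Comer}, nor the undecidability
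theorems of~\cite{Chen,KLM}. The proof above uses none of these results.

\end{document}
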